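\documentclass[]{amsart}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[T1]{fontenc}

\title[Bold play in the red-and-black game]{An exact inequality for bold play in the two-person red-and-black game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{ex}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\f}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\bo}{\mathrm{bold}}

\begin{document}

\begin{abstract}
In the discrete two-person red-and-black game the players repeatedly stake parts of their fortunes, and the winner of a stage is drawn with a probability $P(a,b)$ which depends on both stakes. Each of them wants to ruin the other. Chen and Hsiau, and later Fechner, found pairs of conditions which are sufficient for the bold-timid profile to be a Nash equilibrium. For an arbitrary $P$ we give a single inequality which is necessary and sufficient for bold play to be an equilibrium strategy for all initial fortunes whose total does not exceed a given bound. The opponent then has a pure equilibrium strategy, which solves a shortest path problem and may be neither timid nor bold. We prove that the inequality holds whenever $P(a,b)=f(a/(a+b))$ with $f$ convex and $f(0)=0$, without any multiplicativity assumption, and that in this case bold play remains optimal for arbitrary goals. For positive $P$ we determine exactly when the bold-timid profile is the only stationary equilibrium. Together with a dual result on timid play, this gives a pure equilibrium for $P(a,b)=wa^r/(wa^r+b^r)$ for all $w,r>0$.
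\end{abstract}

\maketitle

\section{Introduction}

Bold play is the classical answer of L.E. Dubins and L.J. Savage \cite{DS} to the question of how to reach a goal in an unfavourable casino. Versions of their red-and-black problem for two players were introduced by P. Secchi \cite{S} and by L. Pontiggia \cite{P1}, who let the chances of winning depend on the bets. Her models were extended by M.-R. Chen and S.-R. Hsiau \cite{Ch1,Ch2}, by M.-R. Chen \cite{C1,C2} and by W. Fechner \cite{F}. Games of several players in which a casino may collect the stakes were treated by L. Pontiggia \cite{P2} and by W. Fechner and M. S\l{}omian \cite{FS}. These works supply sufficient conditions for equilibria built from bold and timid strategies. Our purpose is to characterize the optimality of bold play in the two-person game without prescribing what the opponent does.

\medskip

The rules are simple. Players I and II share $M$ units of money. At each stage they simultaneously choose positive integer bets $a$ and $b$ which they can afford. With probability $P(a,b)$ player I takes the bet of player II, and otherwise he loses his own. Unless stated otherwise, both try to collect all $M$ units. A player is \emph{bold} if he always stakes everything he has, and \emph{timid} if he always stakes one unit.

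Chen and Hsiau \cite{Ch1} considered $P(a,b)=f(a/(a+b))$ with $f(s)\le s$. They proved that the bold-timid profile is a Nash equilibrium if $f$ is both convex and supermultiplicative. Chen \cite{C2} used multiplicativity properties to treat also bold play against bold play and against an arbitrary strategy, and gave conditions for the timid-timid profile. The closest predecessor of our work is the following result of Fechner \cite[Theorems 2 and 3, Corollary 1]{F} about a general $P$. If the map $\f(x)=P(x,1)$ is nondecreasing and
\begin{align}
\f(a)+[1-\f(a)]\f(x-a)&\le \f(x),\label{F1}\\
P(x,a)P(x+a,b)&\le P(x,a+b),\label{F2}
\end{align}
then the bold-timid profile is a Nash equilibrium. This theorem does not contain that of Chen and Hsiau.

We replace \eqref{F1} and \eqref{F2} by one inequality,
$$P(a,b)+[1-P(a,b)]\,W(x-a,x+b)\le P(x,b),\qquad a<x.$$
Here $W(x,y)$ is the least probability with which a bold player gets from $x$ to $y$ when the total is $y$, and the inequality is imposed only on those pairs $(x,b)$ which we call irreducible. Theorem \ref{main} says that it is necessary and sufficient for bold play to be part of an equilibrium for all totals up to a given bound. Nothing is assumed about $P$. Fechner's theorem and the theorem of Chen and Hsiau both follow, and we obtain the following further results.
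\begin{itemize}
\item For $P(a,b)=f(a/(a+b))$ with $f(0)=0$, convexity alone makes bold play optimal. This holds even for goals smaller than $M$, a setting which is described in \cite{F} but not analysed there (Corollary \ref{convex}).
\item For positive $P$ we find exactly when the bold-timid profile is an equilibrium and when it is the only stationary one (Corollary \ref{bt}). This corrects the uniqueness statement \cite[Corollary 2]{F}; see Example \ref{nonunique}.
\item We find a pure equilibrium for every contest function $wa^r/(wa^r+b^r)$ with $w,r>0$. For $r<1$ and $w<1$, player I is timid below an explicit fortune and bold from this fortune on (Theorem \ref{tullock}).
\end{itemize}

\medskip

Section 2 contains the model, the criteria for bold play, the uniqueness results and a dual theorem on timid play. In Section 3 we find classes of solutions of the inequalities which arise there. Examples are collected in Section 4.

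\medskip

We write $\N$ for the set of positive integers. All bets and fortunes are integers, and an empty product equals $1$. Results of \cite{F} are numbered as in its arXiv version.

\section{The game}

Fix an integer $L\ge2$, put $D=\{(a,b)\in\N\times\N: a+b\le L\}$ and let $P\colon D\to[0,1]$ be an arbitrary mapping. If $P$ is given on $\N\times\N$, then $L$ may be taken as large as we wish. As above, $\f(x)=P(x,1)$.

A game $\Gamma(M;M_1,M_2)$ is specified by a total $M\le L$ and by goals $M_1,M_2\le M$ such that $M_1+M_2\ge M+2$. Its state is the fortune $x\in\{0,\dots,M\}$ of player I. Player I has won if $x\ge M_1$, and player II has won if $x\le M-M_2$. The remaining fortunes are called \emph{active}. At an active fortune $X_n$ the players choose $a_n\in\{1,\dots,X_n\}$ and $b_n\in\{1,\dots,M-X_n\}$, and then
$$
X_{n+1}=\begin{cases}X_n+b_n&\text{with probability }P(a_n,b_n),\\
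X_n-a_n&\text{with probability }1-P(a_n,b_n).\end{cases}
$$
Once somebody has won, the fortune stays constant. We abbreviate $\Gamma(M;M,M)$ to $\Gamma(M)$. This is the game studied in \cite{F}.

Strategies may be randomized and may depend on the whole history. A strategy is \emph{stationary} if the distribution of the bet depends only on the current fortune. The payoff of a player is the probability that he wins. By a \emph{Nash equilibrium} we mean a profile from which no player can profitably deviate, whatever the initial fortune. A strategy is called \emph{optimal} if it belongs to a Nash equilibrium.

We will use two observations about the duration of the game. If player I is bold, then there are at most $M$ stages. If $P$ is positive, then under any profile the game ends within the next $M$ stages with probability at least $(\min P)^M$. In the latter case the expected duration is finite and the two payoffs add up to $1$.

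For $U\colon\{0,\dots,M\}\to[0,1]$ and an active $x$ put
$$H^U_x(a,b)=P(a,b)U(x+b)+[1-P(a,b)]U(x-a),$$
and extend this expression bilinearly to randomized bets. We start with the standard excessivity argument of gambling theory (see \cite{DS,MS}), which is also the tool of \cite{F}.

\begin{lem}\label{ver}
Assume that $U=1$ where player I has won and $U=0$ where player II has won. Let $\sigma,\tau$ be stationary strategies such that
$$H^U_x(a,\tau_x)\le U(x)\le H^U_x(\sigma_x,b)$$
for all active $x$ and all admissible bets $a,b$. If the game ends almost surely under $(\sigma,\tau)$, then this profile is a Nash equilibrium in which player I, starting from $x$, wins with probability $U(x)$.
\end{lem}
\begin{proof}
If player II uses $\tau$, then $U(X_n)$ is a nonnegative supermartingale, so player I wins with probability at most $U(x)$. If player I uses $\sigma$, then the same applies to $1-U(X_n)$, so player II wins with probability at most $1-U(x)$. Under $(\sigma,\tau)$ the two probabilities add up to $1$, and hence both bounds are attained.
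\end{proof}

Put $V=1$ where player I has won and $V=0$ where player II has won. For active $x$ define, by downward recursion,
\begin{equation}\label{V}
V(x)=\min_{1\le b\le M-x}P(x,b)V(x+b).
\end{equation}
Let $B(x)$ be the set of minimizers and let $\beta(x)=\min B(x)$. We regard $\beta$ as a stationary strategy of player II, and we write $H_x$ for $H^V_x$. Since $V(0)=0$, we have
\begin{equation}\label{guar}
H_x(x,b)=P(x,b)V(x+b)\ge V(x),
\end{equation}
with equality exactly for $b\in B(x)$. Therefore bold play wins with probability at least $V(x)$ against every strategy, and with probability $V(x)$ against $\beta$.

\begin{lem}\label{nec}
Assume that bold play is optimal for player I and that $B(x)=\{b\}$ for some active $x$. Then $H_x(a,b)\le V(x)$ for $1\le a\le x$.
\end{lem}
\begin{proof}
Let $(\bo,\tau)$ be a Nash equilibrium and start the game at $x$. Player II could switch to $\beta$, so the payoff of player I equals $V(x)$. Given that the first bet of $\tau$ is $c$, player I wins with probability at least $P(x,c)V(x+c)$. By \eqref{guar}, this first bet must equal $b$ almost surely. Now, by betting $a$ once and playing boldly afterwards, player I obtains at least $H_x(a,b)$. This cannot exceed $V(x)$.
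\end{proof}

For $1\le x\le y\le L$ define
\begin{equation}\label{W}
W(x,y)=\min\Big\{\prod_{i=0}^{n-1}P(z_i,z_{i+1}-z_i): n\ge0,\ x=z_0<z_1<\dots<z_n=y\Big\}.
\end{equation}
This is a shortest path problem written multiplicatively. We have $W(x,x)=1$, and concatenation of chains gives
\begin{equation}\label{tri}
W(x,z)\le W(x,y)W(y,z),\qquad x\le y\le z.
\end{equation}
In the game $\Gamma(M)$ formula \eqref{V} gives $V(x)=W(x,M)$ for $1\le x\le M$.

We call a pair $(x,b)\in D$ \emph{irreducible} if
$$P(x,b)<P(x,c)W(x+c,x+b)\qquad\text{for } 1\le c<b,$$
that is, if the single step is the only minimizing chain from $x$ to $x+b$. Every pair $(x,1)$ is irreducible. We can now state the main result.

\begin{thm}\label{main}
For an arbitrary mapping $P\colon D\to[0,1]$ the following conditions are equivalent.
\begin{enumerate}
\item[(i)] Bold play is optimal for player I in $\Gamma(M)$ for every $M\in\{2,\dots,L\}$.
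\item[(ii)] For every irreducible pair $(x,b)\in D$ and every $a\in\{1,\dots,x-1\}$,
\begin{equation}\label{E}
P(a,b)+[1-P(a,b)]\,W(x-a,x+b)\le P(x,b).
\end{equation}
\end{enumerate}
If they hold, then $(\bo,\beta)$ is a Nash equilibrium of $\Gamma(M)$, all pairs $(x,\beta(x))$ are irreducible, and player I wins from $x$ with probability $W(x,M)$.
\end{thm}
\begin{proof}
Assume (i) and let $(x,b)$ be irreducible. Consider the total $M=x+b$. Irreducibility means precisely that $B(x)=\{b\}$ in $\Gamma(M)$, and then $V(x)=P(x,b)$. Moreover, $V(x+b)=1$ and $V(x-a)=W(x-a,x+b)$. Thus the conclusion of Lemma \ref{nec} is \eqref{E}.

Assume (ii). Fix $M\le L$ and an active $x$, and put $b=\beta(x)$. Suppose that $(x,b)$ is not irreducible, so that $P(x,c)W(x+c,x+b)\le P(x,b)$ for some $c<b$. By \eqref{tri},
$$P(x,c)V(x+c)\le P(x,c)W(x+c,x+b)V(x+b)\le P(x,b)V(x+b)=V(x).$$
Hence $c\in B(x)$, which contradicts the minimality of $b$. So \eqref{E} applies to $(x,b)$. Using \eqref{tri} once more, for $a<x$ we get
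\begin{align*}
H_x(a,b)&\le\big(P(a,b)+[1-P(a,b)]W(x-a,x+b)\big)V(x+b)\\
&\le P(x,b)V(x+b)=V(x).
\end{align*}
For $a=x$ we have $H_x(x,b)=V(x)$. In view of \eqref{guar}, Lemma \ref{ver} applies to the profile $(\bo,\beta)$ with $U=V$.
\end{proof}

Let us see how Fechner's theorem follows. Under \eqref{F2}, for $b\ge2$ we have
$$P(x,1)W(x+1,x+b)\le P(x,1)P(x+1,b-1)\le P(x,b).$$
So only the pairs $(x,1)$ are irreducible. For these pairs \eqref{E} follows from \eqref{F1}, because $W(x-a,x+1)\le\f(x-a)$. Hence $(\bo,\beta)$ is an equilibrium and $\beta$ is timid.

\medskip

Next we allow arbitrary goals. For $1\le c\le x<y\le L$ put
$$R(c,x,y)=\min_{c\le z\le x}W(c,z)P(z,y-z).$$
This is the least product along a chain from $c$ to $y$ whose last step starts at a point not greater than $x$. In particular, $R(c,x,y)\ge W(c,y)$.

\begin{thm}\label{goals}
Assume that for all $(x,b)\in D$ and $a\in\{1,\dots,x-1\}$,
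\begin{equation}\label{G}
P(a,b)+[1-P(a,b)]\,R(x-a,x,x+b)\le P(x,b).
\end{equation}
Then in every game $\Gamma(M;M_1,M_2)$ with $M\le L$ the profile $(\bo,\beta)$ is a Nash equilibrium, and player I wins from $x$ with probability $V(x)$. Conversely, if $P$ is strictly decreasing in the second variable and bold play is optimal for player I in all these games, then \eqref{G} holds.
\end{thm}
\begin{proof}
Let $x$ be active, $b\in B(x)$ and $a<x$. If $x-a$ is not active, then $V(x-a)=0$. Otherwise all fortunes $z$ with $x-a\le z\le x$ are active, and repeated use of \eqref{V} gives
$$V(x-a)\le W(x-a,z)V(z)\le W(x-a,z)P(z,x+b-z)V(x+b).$$
In both cases
\begin{equation}\label{HG}
H_x(a,b)\le\big(P(a,b)+[1-P(a,b)]R(x-a,x,x+b)\big)V(x+b).
\end{equation}
By \eqref{G} this is at most $P(x,b)V(x+b)=V(x)$. The first part now follows from \eqref{guar} and Lemma \ref{ver}.

For the converse take $(x,b)\in D$ and consider $\Gamma(x+b;x+1,x+b)$. Here $V=1$ at all fortunes greater than $x$. By strict monotonicity, among the bets which would take a bold player from a fortune $z\le x$ to a fortune greater than $x$, the only best one for player II is $x+b-z$. Hence $B(x)=\{b\}$, $V(x)=P(x,b)$ and $V(x-a)=R(x-a,x,x+b)$. Lemma \ref{nec} yields \eqref{G}.
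\end{proof}

When the inequalities are strict, we can describe the course of the game in every equilibrium.

\begin{prop}\label{uni}
Assume that $P$ is positive and that in a game $\Gamma(M;M_1,M_2)$ we have
\begin{equation}\label{strict}
H_x(a,b)<V(x)\qquad\text{for all active }x,\quad 1\le a<x,\quad b\in B(x).
\end{equation}
Then in every Nash equilibrium, almost surely, $a_n=X_n$ and $b_n\in B(X_n)$ at all stages. The stationary equilibria are exactly the profiles $(\bo,\tau)$ with each $\tau_x$ concentrated on $B(x)$. For positive $P$, condition \eqref{strict} holds whenever all the inequalities \eqref{G} are strict.
\end{prop}
\begin{proof}
The last assertion follows from \eqref{HG}, since $V(x+b)>0$. The listed profiles are equilibria by Lemma \ref{ver}. Let $(\bo,\tau^*)$ be the one in which each $\tau^*_x$ is uniform on $B(x)$, and let $(\sigma,\tau)$ be any equilibrium. Fix an initial fortune $x_0$ and denote by $p(\cdot,\cdot)$ the payoff of player I. Since the payoffs add up to $1$,
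$$p(\sigma,\tau)\ge p(\bo,\tau)\ge p(\bo,\tau^*)\ge p(\sigma,\tau^*)\ge p(\sigma,\tau).$$
Thus all these numbers equal $V(x_0)$. The expected duration is finite, so for every profile
$$p-V(x_0)=E\sum_n\big[H_{X_n}(a_n,b_n)-V(X_n)\big],$$
where the sum runs over the stages which are played.

Under $(\sigma,\tau^*)$ all terms are nonpositive, so they vanish almost surely. By \eqref{strict}, $\sigma$ bets boldly after every history which has positive probability under $(\bo,\tau^*)$. Under $(\bo,\tau)$ all terms are nonnegative, so by \eqref{guar} we have $b_n\in B(X_n)$ almost surely. Hence every history of positive probability under $(\bo,\tau)$ has positive probability under $(\bo,\tau^*)$. It follows that $(\sigma,\tau)$ and $(\bo,\tau)$ generate the same distribution of plays, which proves the first assertion. For a stationary equilibrium it remains to apply this to the first stage, for each $x_0$.
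\end{proof}

For the bold-timid profile we get exact criteria for a single total $M$. Put $\Pi(x,y)=\prod_{j=x}^{y-1}\f(j)$. The sufficiency of \eqref{A} and \eqref{B} below is implicit in the proofs in \cite{F}.

\begin{cor}\label{bt}
Assume that $P$ is positive. The bold-timid profile is a Nash equilibrium of $\Gamma(M)$ if and only if
\begin{align}
\f(a)+[1-\f(a)]\Pi(x-a,x+1)&\le\f(x), && 1\le a<x<M,\label{A}\\
\Pi(x,x+b)&\le P(x,b), && x\ge1,\ b\ge2,\ x+b\le M.\label{B}
\end{align}
It is the only stationary equilibrium if and only if all these inequalities are strict. In that case every equilibrium produces bold and timid bets almost surely.
\end{cor}
\begin{proof}
The payoff of player I under the bold-timid profile is $U(x)=\Pi(x,M)>0$ for $x\geq 1$, and $U(0)=0$. Inequalities \eqref{A} and \eqref{B} are equivalent to $H^U_x(a,1)\le U(x)$ and $U(x)\le H^U_x(x,b)$, respectively. They are necessary, as one sees from deviations at the first stage only, and they are sufficient by Lemma \ref{ver}. When they hold, $U=V$. If all of them are strict, then $B(x)=\{1\}$ and Proposition \ref{uni} applies.

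Suppose that one of them is an equality, at a fortune $x$. We use the complementarity argument known from matrix games. At least one of the sets
$$I=\{a<x:H_x(a,1)=V(x)\},\qquad J=\{b>1:H_x(x,b)=V(x)\}$$
is nonempty. Either there is a distribution $\mu$ on $I$ with $H_x(\mu,b)\ge V(x)$ for all $b\in J$, or there is a distribution $\nu$ on $J$ with $H_x(a,\nu)\le V(x)$ for all $a\in I$. This is trivial if one of the sets is empty, and otherwise it follows from the minimax theorem.

In the first case modify bold play at $x$ to $\sigma_x=(1-\eta)\delta_x+\eta\mu$, where $\delta_x$ denotes the point mass at $x$. Then $H_x(\sigma_x,b)\ge V(x)$ for $b\in J\cup\{1\}$. For the remaining $b$ we have $H_x(x,b)>V(x)$, so the same holds if $\eta>0$ is small. Lemma \ref{ver} gives a second stationary equilibrium. In the second case modify timid play at $x$ to $(1-\eta)\delta_1+\eta\nu$ and argue in the same way.
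\end{proof}

We close the section with a dual result, in which player II is timid and the strategy of player I is not prescribed. If $0<P<1$, introduce the odds
$$\omega(a,b)=\frac{P(a,b)}{1-P(a,b)},\qquad \omega(0,1)=0.$$
Define $F(0)=0$, $F(1)=1$ and
\begin{equation}\label{rec}
F(x+1)=F(x)+\min_{1\le a\le x}\frac{F(x)-F(x-a)}{\omega(a,1)},\qquad 1\le x<L.
\end{equation}
Let $\alpha(x)$ be any minimizer. Successive minimization of this kind is known in one-person problems in which the fortune rises by one unit at a time; see for instance \cite{GL}.

\begin{thm}\label{timid}
Assume that $0<P<1$ and that
\begin{equation}\label{T}
\omega(a,1)\le\omega(a-1,1)+1,\qquad \omega(a,1)\le b\,\omega(a,b),\qquad (a,b)\in D.
\end{equation}
Then for every $M\le L$ the strategy $\alpha$ of player I and the timid strategy of player II form a Nash equilibrium of $\Gamma(M)$. Player I wins from $x$ with probability $F(x)/F(M)$.
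\end{thm}
\begin{proof}
The increments $d_x=F(x+1)-F(x)$ are positive. We show by induction that they are nondecreasing. First, $d_1=1/\omega(1,1)\ge1=d_0$. Let $x\ge2$ and $d_0\le\dots\le d_{x-1}$. For $a<x$, the induction hypothesis and \eqref{rec} at $x-1$ give
$$F(x)-F(x-a)\ge F(x-1)-F(x-1-a)\ge\omega(a,1)d_{x-1}.$$
For $a=x$ we have
$$F(x)=d_{x-1}+F(x-1)\ge[1+\omega(x-1,1)]d_{x-1}\ge\omega(x,1)d_{x-1}.$$
Hence $d_x\ge d_{x-1}$.

Put $U=F/F(M)$. The difference $H^U_x(a,b)-U(x)$ is a positive multiple of
$$\omega(a,b)[F(x+b)-F(x)]-[F(x)-F(x-a)].$$
For $b=1$ this is nonpositive by \eqref{rec}. For $a=\alpha(x)$ it is at least $[b\,\omega(a,b)-\omega(a,1)]d_x\ge0$. It remains to apply Lemma \ref{ver}.
\end{proof}

\section{Inequalities}

We now look for explicit classes of functions to which the above theorems apply. Taking $z=x$ in the definition of $R$, we see that \eqref{G}, and hence also \eqref{E}, follows from
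\begin{equation}\label{S}
1-P(x,b)\le[1-P(a,b)]\,[1-W(x-a,x)P(x,b)].
\end{equation}
If \eqref{S} is strict, then so is \eqref{G}.

Our first class is described by the function
$$e(a,b)=1-\frac{a+b}{a}P(a,b),$$
which is the expected loss of player I per unit of his stake. We always have $e\le1$, and the game is subfair for player I when $e\ge0$.

\begin{thm}\label{edge}
Assume that $e$ is nonnegative, nonincreasing in the first variable and satisfies
\begin{equation}\label{eb}
e(a,b)\le b\,e(a,1),\qquad (a,b)\in D.
\end{equation}
Then \eqref{S} holds for all $(x,b)\in D$ and $1\le a<x$, and it is strict whenever $0<e(x,b)<1$. In particular, bold play is optimal for player I for all totals $M\le L$ and all goals.
\end{thm}
\begin{proof}
Put $\eps=e(x,b)\in[0,1]$. For $j<x$ we have $e(j,1)\ge e(x,1)\ge\eps/b$, that is,
$$\f(j)\le\frac{j}{j+1}\Big(1-\frac{\eps}{b}\Big).$$
For $t\in[0,1]$ we have $(1-t)^a\le(1+t)^{-a}\le(1+at)^{-1}$, and the first inequality is strict if $t>0$. So the chain of unit steps gives
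$$W(x-a,x)\le\frac{x-a}{x}\Big(1-\frac{\eps}{b}\Big)^a\le\frac{x-a}{x}\cdot\frac{b}{b+\eps a}.$$
Since $P(x,b)=(1-\eps)x/(x+b)$, we obtain
\begin{equation}\label{kappa}
W(x-a,x)P(x,b)\le\kappa:=\frac{(1-\eps)(x-a)b}{(b+\eps a)(x+b)},
\end{equation}
with strict inequality if $0<\eps<1$. Note that $\kappa<1$. Next, $e(a,b)\ge\eps$ gives $1-P(a,b)\ge(b+\eps a)/(a+b)>0$. Therefore the right-hand side of \eqref{S} is at least
\begin{align*}
\frac{b+\eps a}{a+b}(1-\kappa)&=\frac{(b+\eps a)(x+b)-(1-\eps)(x-a)b}{(a+b)(x+b)}\\
&=\frac{(a+b)(b+\eps x)}{(a+b)(x+b)}=1-P(x,b),
\end{align*}
and it is greater if \eqref{kappa} is strict. The last assertion follows from Theorem \ref{goals}.
\end{proof}

Chen and Hsiau \cite[Theorem 2.1]{Ch1} showed that for convex $f$ bold play is a best reply to timid play. Supermultiplicativity was then needed to make timid play a best reply as well. We can now obtain an equilibrium from convexity alone.

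\begin{cor}\label{convex}
Assume that $f\colon[0,1]\to[0,1]$ is convex, $f(0)=0$ and $P(a,b)=f(a/(a+b))$. Then $(\bo,\beta)$ is a Nash equilibrium of every game $\Gamma(M;M_1,M_2)$. In $\Gamma(M)$ player I wins from $x$ with probability
$$\min\Big\{\prod_{i=0}^{n-1}f\Big(\frac{z_i}{z_{i+1}}\Big): x=z_0<\dots<z_n=M\Big\}.$$
If, moreover, $f$ is positive on $(0,1)$ and is not the identity, then in every Nash equilibrium, almost surely, player I bets boldly and player II bets an element of $B(X_n)$ at each stage.
\end{cor}
\begin{proof}
The function $h(s)=s-f(s)$ is concave, $h(0)=0$ and $h(1)\ge0$. Consequently $h\ge0$, the quotient $h(s)/s$ is nonincreasing on $(0,1)$, and the quotient $h(s)/(1-s)$ is nondecreasing on $(0,1)$. For $s=a/(a+b)$ we have
$$\frac{h(s)}{s}=e(a,b),\qquad \frac{h(s)}{1-s}=\frac{a\,e(a,b)}{b}.$$
The first formula shows that $e$ is nonnegative and nonincreasing in $a$. The second gives \eqref{eb}, because $a/(a+b)\le a/(a+1)$. So Theorems \ref{edge} and \ref{goals} apply.

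If $f$ is not the identity, then the nonnegative concave function $h$ is positive on $(0,1)$. If also $f>0$ on $(0,1)$, then $0<e<1$, and Proposition \ref{uni} applies.
\end{proof}

If $f$ is in addition supermultiplicative, then \eqref{F2} holds, so $\beta$ is timid in $\Gamma(M)$ and we recover the equilibrium of \cite{Ch1}.

\medskip

Our second class contains games which are neither subfair nor superfair.

\begin{prop}\label{contest}
Let $g\colon\N\to(0,\infty)$, $0<w\le1$ and
$$P(a,b)=\frac{w\,g(a)}{w\,g(a)+g(b)}.$$
If $g$ is superadditive, then \eqref{S} holds for all $(x,b)\in D$ and $1\le a<x$. If $g$ is subadditive, then \eqref{T} holds.
\end{prop}
\begin{proof}
Here $\omega(a,b)=wg(a)/g(b)$. After division by $[1-P(a,b)][1-P(x,b)]$, inequality \eqref{S} takes the form
\begin{equation}\label{So}
\omega(a,b)\le\omega(x,b)\,[1-W(x-a,x)].
\end{equation}
If $g$ is superadditive, then
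$$1-W(x-a,x)\ge1-P(x-a,a)=\frac{g(a)}{wg(x-a)+g(a)}\ge\frac{g(a)}{g(x)}=\frac{\omega(a,b)}{\omega(x,b)}.$$
If $g$ is subadditive, then $g(a)\le g(a-1)+g(1)$ for $a\ge2$, and $g(b)\le bg(1)$. Together with $\omega(1,1)=w\le1$ this gives \eqref{T}.
\end{proof}

Exchanging the players replaces $w$ by $1/w$, so the assumption $w\le1$ only says which player is the weaker one. For $g(a)=a^r$ we get the contest functions of G. Tullock \cite{T}, and the two parts of Proposition \ref{contest} cover all exponents. The case $r=1$ is the proportional game solved by Pontiggia \cite{P1}.

\begin{thm}\label{tullock}
Let $r>0$, $0<w\le1$ and $P(a,b)=wa^r/(wa^r+b^r)$ for $a,b\in\N$.
\begin{enumerate}
\item[(a)] If $r\ge1$, then $(\bo,\beta)$ is a Nash equilibrium for all totals and all goals.
\item[(b)] If $r<1$, let $k$ be the least integer $k\ge2$ such that
$$1+w+\dots+w^{k-1}\le k^r,$$
with $k=\infty$ if $w=1$. Then the following profile is a Nash equilibrium of every game $\Gamma(M)$: player II is timid, and player I bets $1$ at fortunes $x<k$ and bets $x$ at fortunes $x\ge k$.
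\item[(c)] Bold play is optimal for player I in all games $\Gamma(M)$ if and only if $w\le2^r-1$.
\end{enumerate}
\end{thm}
\begin{proof}
Part (a) follows from Proposition \ref{contest} and Theorem \ref{goals}.

For (b), in view of Proposition \ref{contest} and Theorem \ref{timid}, it suffices to solve \eqref{rec} with $\omega(a,1)=wa^r$. Define recursively $G(x)=d_0+\dots+d_{x-1}$ and
$$d_x=w^{-x}\quad\text{for }0\le x<k,\qquad d_x=\frac{G(x)}{wx^r}\quad\text{for }x\ge k.$$
We will show that $G$ satisfies \eqref{rec} with the stated minimizers.

First we claim that the quotients $\rho_x=d_x/d_{x-1}$ satisfy
\begin{equation}\label{rho}
1/w\ge\rho_1\ge\rho_2\ge\dots\ge1.
\end{equation}
Put $s_x=1+w+\dots+w^{x-1}$. Then $G(x)=s_xd_{x-1}$ for $1\le x\le k$, and $s_x\ge x^r$ for $1\le x<k$. We have $\rho_x=1/w$ for $x<k$, which settles the case $k=\infty$. For finite $k$ consider
$$\psi(t)=\frac{1+w(t-1)^r}{wt^r},\qquad t\ge2.$$
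Since $t^r\le1+(t-1)^r$, we have $\psi\ge1$. Moreover,
$$\psi'(t)=rt^{-r-1}\big[(t-1)^{r-1}-1/w\big]\le0.$$
For $x>k$ we have $G(x)=[1+w(x-1)^r]d_{x-1}$, so $\rho_x=\psi(x)$. Finally, $\rho_k=s_k/(wk^r)$ and $1+w(k-1)^r\le1+ws_{k-1}=s_k\le k^r$. Thus $\psi(k)\le\rho_k\le1/w$, and \eqref{rho} follows.

Now fix $x\ge1$ and put $u_a=[G(x)-G(x-a)]/(wa^r)$ for $1\le a\le x$. For $a<x$ the difference $u_{a+1}-u_a$ has the sign of $1/m_a-c_a$, where
$$m_a=\frac1a\sum_{j=1}^{a}\frac{d_{x-a-1+j}}{d_{x-a-1}},\qquad c_a=a\Big[\Big(1+\frac1a\Big)^r-1\Big].$$
By \eqref{rho}, the quotient $d_{y+j}/d_y=\rho_{y+1}\cdots\rho_{y+j}$ is nonincreasing in $y$ and nondecreasing in $j$. So in passing from $m_a$ to $m_{a+1}$ none of the first $a$ terms decreases, and the new term is the largest one. Hence $m_a$ is nondecreasing in $a$. By the concavity of $t\mapsto(1+t)^r$, so is $c_a$. Therefore $1/m_a-c_a$ is nonincreasing, and the least of the numbers $u_1,\dots,u_x$ is $u_1$ or $u_x$.

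By \eqref{rho} we have $u_1=d_{x-1}/w\ge d_x$, with equality for $x<k$. Further, $u_x=d_x$ for $x\ge k$, whereas $u_x=d_xs_x/x^r\ge d_x$ for $x<k$. Thus $\min_a u_a=d_x$, and the minimum is attained at the stated bets. This proves (b), and also shows that $F=G$.

For $r\ge1$ we have $w\le1\le2^r-1$, so (c) follows from (a). Let $r<1$. If $w\le2^r-1$, then $k=2$ and the strategy in (b) is bold. Conversely, assume that bold play is optimal for all $M$. The inequality $\f(1)\f(2)\le P(1,2)$ is equivalent to $w(4^r-2^r-1)\le1$, which is true. Hence $W(1,3)=W(1,2)P(2,1)$. So for $x=2$ and $a=b=1$ the necessary condition \eqref{E} coincides with \eqref{So}, which reads $w\le w2^r/(1+w)$. This means that $w\le2^r-1$.
\end{proof}

\section{Examples and final remarks}

We begin with a convex function for which the equilibrium play of player II is neither timid nor bold.

\begin{ex}
Let $f(s)=\max\{s/2,(3s-1)/2\}$ and $P(a,b)=f(a/(a+b))$. Then $f(s)\ge s^2$, and on $(0,1)$ equality holds only at $s=1/2$. So the product along any chain from $x$ to $M$ is at least $(x/M)^2$, with equality only if each step doubles the fortune. Let $M=2^nx$. By Corollary \ref{convex}, in every equilibrium of $\Gamma(M)$ started at $x$ player I bets boldly, player II matches his bet, and player I wins with probability $4^{-n}$. For $x=1$ this is $M^{-2}$. Against bold play, a bold player II would concede $1/(2M)$, and a timid one would concede $\prod_{j=1}^{M-1}\frac{2j-1}{2j+2}$, which is of order $M^{-3/2}$.
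\end{ex}

The same phenomenon occurs for contest functions.

\begin{ex}
Let $r>1$ and $w<1$ in Theorem \ref{tullock}. Then $P(a,b)=f(a/(a+b))$ with the increasing function $f(s)=ws^r/(ws^r+(1-s)^r)$. The quotient $\log f(s)/\log s$ tends to $0$ as $s\to1$, and it tends to $r$ from above as $s\to0$. So it attains a maximum $\gamma>r$ at some $t\in(0,1)$. We claim that the equilibrium payoff in $\Gamma(M)$ satisfies
$$\Big(\frac xM\Big)^\gamma\le W(x,M)\le\Big(\frac{x}{t(1-t)M}\Big)^\gamma.$$
The lower bound follows from $f(s)\ge s^\gamma$. For the upper bound put $z_0=x$ and $z_{i+1}=\lceil z_i/t\rceil$. Then $f(z_i/z_{i+1})\le t^\gamma$ and $t^iz_i\le x+t+\dots+t^i\le x/(1-t)$. If $z_n\le M<z_{n+1}$, then $W(x,M)\le t^{\gamma n}$ and $t^{n+1}M\le x/(1-t)$, which proves the claim.

In contrast, against a timid opponent bold play wins with probability at least $\prod_{j\ge1}\big(1+1/(wj^r)\big)^{-1}>0$, however large $M$ is.
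\end{ex}

Subfairness and monotonicity of $P$ do not make bold play optimal. In fact, neither of the two remaining assumptions of Theorem \ref{edge} can be omitted.

\begin{ex}\label{fail}
Let $0<w<1$, and let $P(a,b)=f(a/(a+b))$ with $f(s)=ws$ for $s\le1/2$ and $f(s)=s$ for $s>1/2$. Then $e$ is nonnegative and nonincreasing in the first variable. The pair $(3,3)$ is irreducible, because $P(3,3)=w/2$ and all other chains from $3$ to $6$ give $1/2$. Further, $W(2,6)=w/3$ and
$$P(1,3)+[1-P(1,3)]W(2,6)-P(3,3)=\frac{w(1-w)}{12}>0.$$
By Lemma \ref{nec}, bold play is not optimal in $\Gamma(6)$.

For $f(s)=\min\{s,1/2\}$ the function $e$ is nonnegative, and it satisfies \eqref{eb} because $(s-f(s))/(1-s)$ is nondecreasing. However, $\f(1)=\f(2)=1/2$ and $W(1,3)>0$. So \eqref{E} fails for $x=2$ and $a=b=1$, and bold play is not optimal in $\Gamma(3)$.
\end{ex}

According to \cite[Corollary 2]{F}, the bold-timid equilibrium is unique if \eqref{F1} and \eqref{F2} hold, $\f$ is strictly increasing and $P(1,\cdot)$ is positive. These assumptions do not make \eqref{B} strict, and the statement fails without this addition.

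\begin{ex}\label{nonunique}
Let $P(a,b)=\prod_{j=a}^{a+b-1}(1-2^{-j})$. This function is positive for $a\geq 1$, the map $\f(x)=1-2^{-x}$ is strictly increasing, and both \eqref{F1} and \eqref{F2} hold with equality. But \eqref{B} is an equality as well, so by Corollary \ref{bt} the equilibrium is not unique for any $M\ge3$. For instance, player II may bet any amount when the fortune of player I equals $1$.
\end{ex}

Let us comment on the distance between \eqref{F1} and the exact condition. Inequality \eqref{F1} says that $1-\f(a+c)\le[1-\f(a)][1-\f(c)]$, so it implies $1-\f(na)\le[1-\f(a)]^n$. In a subfair game $1-\f(na)\ge1/(na+1)$. Hence a subfair $P$ defined on $\N\times\N$ satisfies \eqref{F1} for all arguments only if $\f=0$. Condition \eqref{E}, on the other hand, holds for every $L$ for all functions of Corollary \ref{convex}.

Finally, we indicate the limits of our results. The necessity in Theorem \ref{main} uses all totals up to $L$, and for a single total we claim only that \eqref{E} is sufficient. We also do not determine the equilibria of games in which neither bold nor timid play is optimal for either player.

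\end{document}
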